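\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sign}{sign}

\title{Scaling Laws for Learned Embeddings under Zipf's Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact scaling laws for optimization on Zipf-distributed text are known for convex models with one parameter per pair of words. Language models instead learn input and output embeddings that are much narrower than the vocabulary, which makes training non-convex. We derive the scaling law of such a model, a two-layer softmax network of fixed width trained with the cross-entropy loss, as the vocabulary size $d$ grows. Words have latent types that are unrelated to their frequency, and we use an $\ell_2$ penalty and a vanishing perturbation. We prove that $d^\tau$ steps of gradient descent reach the \emph{global} minimum of a problem in which each word is erased with probability $1-\tau$. For bigrams, the relative error tends to $1-\tau^2$ as the penalty vanishes. Reaching error $\varepsilon$ thus takes about $d^{\sqrt{1-\varepsilon}}$ steps, while the linear model needs nearly $d^2$ for small $\varepsilon$. Additional layers of moderate norm cannot improve this law. On data with finitely many types, sign descent needs a number of steps independent of $d$. The main technical step shows that after $t$ steps gradient descent has escaped the saddle points involving the $t^{1-o(1)}$ most frequent words, where generic guarantees only cover $t^{1/4}$ words.
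\end{abstract}

\section{Introduction}

The frequency of the $i$th most common word in text is roughly proportional to $1/i$. This imbalance is a leading explanation for why gradient descent (GD) trains language models more slowly than Adam~\cite{kunstner2024}. Kunstner and Bach~\cite{kb} quantified it on a linear bigram model with the square loss. With a vocabulary of $d$ words, the relative error of GD after $d^\tau$ steps tends to $1-\tau$, and sign descent (SD), a proxy for Adam, scales better at high accuracy. Benhaim, Bach and Kunstner~\cite{bbk} treated the cross-entropy loss, on which GD needs nearly $d^2$ steps.

Both results concern a $d\times d$ table of parameters, which splits into one convex problem per input word. A language model has no such table. It gives each word an input and an output vector of width $m\ll d$, and what it can learn about one word depends on the features it has learned for the others. The extension to bilinear models is left open in~\cite{kb}, and the extension to learned embeddings in~\cite{yadav}. The conclusion of~\cite{bbk} asks how input and output imbalance interact with depth, and whether limited width changes the scaling.

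We answer the question on width for two-layer networks, and show that further depth cannot speed up GD on bigram data. The dynamics have no closed form and start next to a saddle point. We show that they nevertheless follow a path of global minimizers, which we identify.

\subsection{Contributions}
\begin{enumerate}
\item We derive the exact scaling law of GD when both embedding tables are trained at a width that does not grow with $d$ (Theorem~\ref{thm:main}). Under Zipf's law the result holds for every context length and every positive penalty. For bigrams it also covers heavier tails.
\item We prove a lower bound for every network of moderate norm that accesses words through embedding tables (Theorem~\ref{thm:lower}). On bigram data it matches the two-layer law. On the same data, the linear model is polynomially slower (Proposition~\ref{prop:linear}).
\item We show that rescaling the updates removes the polynomial dependence on $d$. Frequency-aware step-sizes need $d^{o(1)}$ steps. With finitely many word types, SD needs $O(\varepsilon^{-3})$ steps (Theorem~\ref{thm:sign}).
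\end{enumerate}

\subsection{Overview of the results}

We predict the word $j$ that follows the word $i$ with probability proportional to $\pi_j\exp\ip{u_j}{e_i}$, where $\pi_j\propto j^{-\alpha}$ and $u_j,e_i\in\R^m$. The word frequencies are built into the model, so the error only measures what must be learned from context.

\begin{theorem}[Informal]\label{thm:informal}
On bigram data satisfying Assumption~\ref{ass:data}, with a large enough constant width, the number of steps that GD needs to reach relative error $\varepsilon\in(0,1)$ is
\[
t=d^{\sqrt{1-\varepsilon}+o(1)}\quad\text{if }\alpha=1,
\qquad\qquad
t=d^{\alpha+o(1)}\quad\text{if }\alpha<1.
\]
Here $o(1)$ vanishes when $d\to\infty$ and then the penalty tends to zero. Inserting layers with outputs and Lipschitz constants of size $d^{o(1)}$ does not lower these exponents. With finitely many word types in general position, SD with a two-phase step-size needs $O(\varepsilon^{-3})$ steps.
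\end{theorem}

The law has a simple reading. After $d^\tau$ steps under Zipf's law, only the $d^{\tau+o(1)}$ most frequent words have moved, and they make up a fraction $\tau$ of the text. A bigram can be learned only if both of its words have moved, which gives the bound $1-\tau^2$. The difficult part is to show that GD attains this bound, so that saddle points and local minima cost nothing in the exponent.

\subsection{Related work}

\textbf{Optimization under Zipf's law.}
The rescaled time $\tau$ and the use of relative error come from~\cite{kb}. For the linear model with cross-entropy, \cite{bbk} obtain the law $(2-\tau)^3/3$ for $\tau\in[1,2)$, and analyze SD under a random model of its oscillations. Yadav et al.~\cite{yadav} separate GD from SD on a softmax unigram model. These problems are all convex. Limited width has been studied with random features or random embeddings~\cite{enoch,kim}. The observation behind our lower bounds, that rare words receive small gradients, is well known~\cite{kunstner2024,yadav,glentis}.

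\textbf{Learned embeddings.}
The work closest to our setting is by Choi, Wang and Huang~\cite{choi}. They also train two narrow tables with cross-entropy, weight decay and perturbed GD, and use a negative-curvature argument to show that transition models of fixed rank are learned. Our question is the value of the loss during training, when most of the vocabulary is still untrained. To our knowledge this has not been determined before. Karkada et al.~\cite{karkada} solve the dynamics of a quartic approximation of word2vec, after a reweighting that gives all pairs of words equal weight. Li et al.~\cite{li} introduce frequency-aware step-sizes and bound the time to reach stationary points.

\textbf{Non-convex optimization.}
We use the classical fact that rank-deficient second-order stationary points of a factorized convex problem are global minima~\cite{burer,bmp,journee}. We view the parameters as a measure, as in mean-field analyses~\cite{chizat,mei}. GD can be exponentially slow near saddle points~\cite{du}, and Jin et al.~\cite{jin} show that perturbations prevent this. We borrow their coupling of two trajectories. Their guarantee allows negative curvature of order $t^{-1/4}$ to remain after $t$ steps, whereas our problem has saddle points with curvature close to $1/t$.

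\section{Problem setup}

We write $|\cdot|$ for the Euclidean norm. The model below is the full-softmax form of word2vec~\cite{mikolov}, with the output bias fixed at the log-frequencies, an initialization proposed in~\cite{meister}.

\begin{problem}[Embedding model with cross-entropy loss]\label{prob:model}
Each word $i\in[d]$ has parameters $w_i=(u_i,e_i)\in\R^{2m}$. Given a context $x=(x_1,\dots,x_n)$, the model predicts
\[
q_w(j\mid x)=\frac{\pi_j\exp\ip{u_j}{h(x)}}{Z(h(x))},\qquad
h(x)=\frac1n\sum_{l=1}^n e_{x_l},\qquad
Z(h)=\sum_{j=1}^d\pi_j\exp\ip{u_j}{h}.
\]
For data $(y,x)\sim P_d$, the loss and the training objective are
\[
L_d(w)=\E\Big[-\log\frac{q_w(y\mid x)}{\pi_y}\Big],\qquad
F_d(w)=L_d(w)+\frac\lambda2\sum_{i=1}^d\pi_i|w_i|^2 .
\]
The relative error is $r_d=(L_d(w)-L_d^*)/(L_d(0)-L_d^*)$, where $L_d(0)=0$ and $L_d^*$ is the loss of the true conditional distribution.
\end{problem}

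The penalty charges each example for the words it contains, as is common in matrix factorization~\cite{srebro}. Let $g_i(w)=\nabla_{w_i}F_d(w)/\pi_i$. We study the iteration
\begin{equation}\label{eq:gd}
w_i(t+1)=w_i(t)-\eta\rho_i\,g_i(w(t))+\xi_i(t),\qquad \rho_i=i^{-\beta},\quad \beta\in[0,\alpha].
\end{equation}
The choice $\beta=\alpha$ is GD with step-size $\eta/\pi_1$, the normalization used in~\cite{kb}. Smaller values of $\beta$ give larger steps to rare words. The perturbations $\xi_i(t)$ have independent $\mathcal N(0,s^2)$ entries with $s=\exp(-\log^2 d)$, which is smaller than any power of $d$. The initialization is arbitrary subject to $\max_i|w_i(0)|\to0$, and may be zero.

\subsection{Modeling assumptions}

In~\cite{kb}, each word is followed by its own arbitrary permutation of a power law. Such data has in general no low-dimensional structure for a narrow model to learn. We use a latent variable model instead.

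\begin{assumption}[Heavy-tailed words with latent types]\label{ass:data}
The frequencies are $\pi_i\propto i^{-\alpha}$ with $\alpha\in(0,1]$. Word $i$ has a type $a_i$ in a compact metric space $\Omega$, and $\frac1N\sum_{i\le N}\delta_{a_i}$ converges weakly to a probability measure $\nu$ with full support. The data distribution is
\[
P_d(y,x)\propto k(a_y,a_{x_1},\dots,a_{x_n})\,\pi_y\pi_{x_1}\cdots\pi_{x_n}.
\]
Here $k$ is continuous and positive, and $Q=k\,\nu^{\otimes(n+1)}$ is a probability measure whose marginals all equal $\nu$. Under $Q$, the mutual information $\cI$ between the first type and the other $n$ types is positive.
\end{assumption}

The condition on the types says that meaning is unrelated to frequency. It holds almost surely for i.i.d.\ types. A finite $\Omega$ gives class-based $n$-gram models~\cite{brown}, and $\Omega\subset\R^j$ gives latent vector models in the spirit of~\cite{arora}. We do not assume that $k$ or $\log k$ has low rank.

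Let $k_d$ be $k$ divided by the normalizing constant of $P_d$. That constant tends to $1$ by \eqref{eq:equi} below. It follows that the marginals of $P_d$ are $\pi_i(1+o(1))$ and that $L_d^*\to-\cI$. Each conditional distribution is within a constant factor of $\pi$.

\subsection{Strategy for the analysis}

Word $i$ evolves on the time scale $1/\rho_i$. Let $J_\kappa=\{i\le d:\rho_i\ge d^{-\kappa}\}$ be the set of words that can move within $d^\kappa$ steps. Summation by parts gives the weak convergence
\begin{equation}\label{eq:equi}
\sum_{i\in J_\kappa}\pi_i\delta_{a_i}\to M(\kappa)\,\nu,\qquad
M(\kappa)=\begin{cases}
0&\text{if }\kappa<0,\\
\min\{1,\kappa/\beta\}&\text{if }\kappa\ge0,\ \alpha=1,\ \beta>0,\\
\mathbf 1\{\kappa\ge\beta\}&\text{otherwise.}
\end{cases}
\end{equation}
For GD under Zipf's law, $M(\tau)=\tau$ on $[0,1]$. We will compare training to a problem in which a fraction $p=M(\tau)$ of the words have embeddings determined by their type, and the others have embedding zero.

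\begin{definition}[Erased problem]\label{def:erased}
Draw types $(a_0,\dots,a_n)\sim Q$ and independent Bernoulli$(p)$ variables $\chi_0,\dots,\chi_n$. For a continuous $z:\Omega^2\to\R$, let $S(a)=\frac1n\sum_{l=1}^n\chi_l\,z(a,a_l)$ and
\[
f_p(z)=\E\Big[\log\Big(1-p+p\int e^{S(a)}\,d\nu(a)\Big)-\chi_0S(a_0)\Big].
\]
For a continuous $W=(U,E):\Omega\to\R^{2m}$, let $z_W(a,a')=\ip{U(a)}{E(a')}$ and
\[
\Psi(W)=f_p(z_W)+\frac{\lambda p}{2}\int|W|^2\,d\nu,\qquad
\Phi_\lambda(p)=\inf_{m\ge1}\ \inf_W\Psi(W).
\]
\end{definition}

The function $f_p$ is convex, so $\Phi_\lambda(p)$ is the value of a convex problem with a nuclear norm penalty on $z$. It involves neither $d$ nor the algorithm.

\section{Scaling laws for gradient descent}

\begin{theorem}[Scaling for gradient descent]\label{thm:main}
Consider Problem~\ref{prob:model} under Assumption~\ref{ass:data} with $\lambda>0$. Let $\tau>0$ be a continuity point of $M$, and assume $M(\tau)<1$ if $n>1$. There is $m_0$ such that, for every fixed width $m>m_0$ and every small enough fixed $\eta>0$, the iterates \eqref{eq:gd} satisfy
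\[
F_d\big(w(\lfloor d^\tau\rfloor)\big)\ \longrightarrow\ \Phi_\lambda(M(\tau))\qquad\text{in probability as }d\to\infty .
\]
If $n=1$, the conditions on $m$ and $\eta$ do not depend on $\tau$. If $\Omega$ is finite, we can take $m_0=|\Omega|$.
\end{theorem}

\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:gd}. Each word descends a strongly convex potential that depends only on its type and on the distribution of all embeddings. At times when the gradient is small, trained words of the same type therefore share an embedding. The iterate is then close to a stationary point $W$ of $\Psi$.

Suppose that $W$ is a strict saddle point. The Hessian restricted to $J_\kappa$ then becomes indefinite at some $\kappa_*<\tau$, and the unstable direction grows at a rate of about $d^{-\kappa_*}$. The danger is that faster words alter the Hessian before this slow instability develops. However, the Hessian restricted to the faster words is positive definite. This holds them in place, and it lets us measure changes of the Hessian relative to the Hessian itself. The instability therefore develops within $d^{\kappa_*+o(1)}\ll d^\tau$ steps, which rules out the saddle point. Finally, $W$ is rank deficient, so it is a global minimizer.
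\end{proof}

The limit can be made more explicit. Let $k_1(a,a')$ be the density of $(a_0,a_l)$ under $Q$ with respect to $\nu^{\otimes2}$, averaged over $l\in[n]$. Let $\sigma_1$ be the operator norm of the kernel $k_1-1$ on $L^2(\nu)$.

\begin{proposition}[Shape of the limit]\label{prop:shape}
For $\lambda>0$, we have $\Phi_\lambda(p)=0$ if $p\sigma_1\le\lambda$, and $\Phi_\lambda(p)<0$ otherwise. If $n=1$, then $\Phi_\lambda(p)\downarrow-p^2\cI$ as $\lambda\downarrow0$.
\end{proposition}

Under Zipf's law with $\lambda<\sigma_1$, the objective therefore stays on a plateau for $d^{\lambda/\sigma_1+o(1)}$ steps. Learning begins once the trained words are frequent enough to meet each other in the text.

\subsection{Other architectures}

We now replace the average $h$ by an arbitrary differentiable map $h_t(e_{x_1},\dots,e_{x_n})$, such as a transformer. The map may change with $t$ in any way, so its own parameters can be trained by any algorithm. For $S\subseteq[n]$, let $\cI_S$ be the mutual information between $a_0$ and $(a_l)_{l\in S}$ under $Q$, and set $\cI(p)=\sum_Sp^{|S|}(1-p)^{n-|S|}\cI_S$.

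\begin{theorem}[Lower bound at any depth]\label{thm:lower}
Let $\tau>0$ be a continuity point of $M$, let $p=M(\tau)$, and let $1\le\Lambda=d^{o(1)}$. Update tables of width $m\le d$ by \eqref{eq:gd}, with or without perturbations, with a fixed $\lambda\ge0$ and step-sizes $\eta_t\in[0,\Lambda]$. Assume that $\Lambda^2\max_i|w_i(0)|\to0$, and that for all $t\le d^\tau$:
\begin{itemize}
\item $|u_j|\le\Lambda$ for all $j$;
\item on a ball centered at $0$ that contains the input embeddings, $h_t$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz in each argument.
\end{itemize}
Then, with probability tending to one,
\[
\min_{t\le d^\tau}r_d(t)\ \ge\ 1-p\,\cI(p)/\cI-o(1).
\]
The limit of the right-hand side is at least $1-p$ for every $n$, and equals $1-p^2$ for $n=1$.
\end{theorem}

\begin{corollary}[The bigram law]\label{cor:bigram}
In the setting of Theorem~\ref{thm:main} with $n=1$ and $p=M(\tau)$, with probability tending to one,
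\[
1-p^2-o(1)\ \le\ r_d(\lfloor d^\tau\rfloor)\ \le\ 1+\Phi_\lambda(p)/\cI+o(1).
\]
The lower bound also holds at all earlier steps, and $1+\Phi_\lambda(p)/\cI\to1-p^2$ as $\lambda\to0$.
\end{corollary}

\begin{proof}
The upper bound follows from $L_d\le F_d$ and Theorem~\ref{thm:main}, and its limit from Proposition~\ref{prop:shape}. By Lemma~\ref{lem:bounded}, Theorem~\ref{thm:lower} applies with a constant $\Lambda$.
\end{proof}

Finding where $1-M(\tau)^2$ crosses $\varepsilon$ gives the exponents of Theorem~\ref{thm:informal}. For $\alpha=1$ and general $\beta$, the exponent is $\beta\sqrt{1-\varepsilon}$. Step-sizes proportional to $\pi_i^{-1/2}$, as in~\cite{li}, halve it, and step-sizes proportional to $\pi_i^{-1}$ reduce it to zero.

Our data model differs from that of~\cite{bbk}. The next result shows that the improvement from $d^2$ to $d$ is due to the embeddings and not to this difference.

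\begin{proposition}[The linear model is slower]\label{prop:linear}
Let $n=\alpha=1$ and $\tau\in[1,2)$. Train $q(j\mid i)\propto\pi_je^{z_{ji}}$ by GD on the cross-entropy loss from $z=0$, with step-sizes at most $d^{o(1)}$. Then $r_d(t)\ge(2-\tau)^2/2-o(1)$ for all $t\le d^\tau$.
\end{proposition}

\section{Scaling laws for sign descent}

We analyze the exact update $w(t+1)=w(t)-\eta_t\sign(\nabla L_d(w(t)))$, with $\sign(0)=0$, and use neither a penalty nor perturbations. As in word2vec, the output embeddings start at zero and the input embeddings are random. We draw their entries i.i.d.\ from $\mathcal N(0,\sigma_d^2)$, with $\sigma_d>0$ and $\sigma_d^2\log d\to0$.

\begin{theorem}[Scaling for sign descent]\label{thm:sign}
Under Assumption~\ref{ass:data}, let $n=1$ and let $\Omega$ be finite. Assume that the functions $k(a,\cdot)-1$, $a\in\Omega$, are pairwise linearly independent. For every $\delta>0$ and every large enough fixed $m$, there is a constant $C$ with the following property. For every integer $T\ge1$, one step of size $T^{1/3}$ followed by $T$ steps of size $1/T$ gives
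\[
r_d\le C\,T^{-1/3}
\]
with probability at least $1-\delta$, for all large $d$.
\end{theorem}

The independence condition is generic when $|\Omega|\ge3$. The first step gives all words of a type the same output embedding, however rare they are. The remaining steps then solve a nearly convex problem. The proof is in Appendix~\ref{app:sign}. We do not claim that the exponent $1/3$ is optimal.

\section{Conclusion}

Learned embeddings change the scaling law of GD. Sharing parameters between pairs of words saves nearly a factor of $d$ at high accuracy. The remaining factor comes from the embedding tables themselves, so it is removed by rescaling their updates and not by adding layers. Non-convexity has no effect on the exponent.

Several questions remain open. The matching upper bound is proved for two layers only, and for $n>1$ a deeper network may do better than $\Phi_\lambda$. The analysis of GD relies on the penalty, the perturbation, a small constant $\eta$ and the fixed unigram bias. It also uses that every type occurs at all frequencies, which is not true of function words. Our limits come without a rate in $d$, and we do not treat minibatch noise or momentum.

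\appendix
\section*{Supplementary Material}
Appendix~\ref{app:gd} proves Theorem~\ref{thm:main} and Proposition~\ref{prop:shape}. Appendix~\ref{app:lower} proves the two lower bounds, and Appendix~\ref{app:sign} treats sign descent.

Throughout, $d$ is large, and $c,C>0$ are constants that do not depend on $d$ and may change from line to line. We set $K=2\max k$ and $c_0=\log(\max k/\min k)$, so that $k_d\le K$ and $L_d\ge L_d^*\ge-c_0$. A quantity is \emph{negligible}, written $\mathrm{negl}$, if it is $O(d^{-j})$ for every $j$.

\section{Proofs for gradient descent}\label{app:gd}

Let $T=\lfloor d^\tau\rfloor$ and $p=M(\tau)$. We use three norms,
\[
\norm v_\infty=\max_i|v_i|,\qquad
\norm v_\pi^2=\sum_i\pi_i|v_i|^2,\qquad
\norm v_*^2=\sum_i\frac{\pi_i}{\rho_i}|v_i|^2\ \ge\ \norm v_\pi^2 .
\]
The iteration \eqref{eq:gd} is perturbed GD with step-size $\eta$ for the inner product $\ip\cdot\cdot_*$. For this inner product, the squared norm of the gradient at step $t$ is $\Gamma_t=\sum_i\pi_i\rho_i|g_i(w(t))|^2$. We write $H(w)$ for the Hessian operator, so that $\ip v{H(w)v}_*=\nabla^2F_d(w)[v,v]$.

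\subsection{Derivatives of the objective}

For a compactly supported probability measure $\mu$ on $\Omega\times\R^{2m}$, let $Z_\mu(h)=\int e^{\ip uh}d\mu$ and
\[
\cF(\mu)=\int k_d(a_0,\dots,a_n)\big[\log Z_\mu(h)-\ip{u_0}h\big]\,d\mu^{\otimes(n+1)}+\frac\lambda2\int(|u|^2+|e|^2)\,d\mu .
\]
Here $(a_l,u_l,e_l)_{l=0}^n$ are integration variables and $h=\frac1n\sum_{l\ge1}e_l$. Then $F_d(w)=\cF(\mu_w)$ for $\mu_w=\sum_i\pi_i\delta_{(a_i,w_i)}$. When $\mu$ is a limit as $d\to\infty$, we use the same notation with $k$ in place of $k_d$.

Define the potential $\varphi_\mu(a,u,e)=\varphi^{\rm out}_\mu(a,u)+\varphi^{\rm in}_\mu(a,e)+\frac\lambda2(|u|^2+|e|^2)$ by
\begin{align*}
\varphi^{\rm out}_\mu(a,u)&=\int\Big[k_d(a_0,\dots,a_n)\frac{e^{\ip uh}}{Z_\mu(h)}-k_d(a,a_1,\dots,a_n)\ip uh\Big]d\mu^{\otimes(n+1)},\\
\varphi^{\rm in}_\mu(a,e)&=\sum_{l=1}^n\int\Big(k_d(a_0,\dots,a_n)\big[\log Z_\mu(h)-\ip{u_0}h\big]\Big)\Big|_{(a_l,e_l)=(a,e)}\,d\mu^{\otimes n}.
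\end{align*}
Both functions are convex in their second argument. Hence $A_\mu=\nabla^2\varphi_\mu\succeq\lambda$, where derivatives are taken in $(u,e)$.

\begin{lemma}[Structure]\label{lem:structure}
There is a symmetric matrix-valued kernel $B_\mu$ such that $g_i(w)=\nabla\varphi_{\mu_w}(a_i,w_i)$ and
\begin{equation}\label{eq:hess}
\nabla^2F_d(w)[v,v]=\sum_i\pi_i\,v_i^\top A_{\mu_w}(a_i,w_i)\,v_i+\sum_{i,j}\pi_i\pi_j\,v_i^\top B_{\mu_w}(a_i,w_i;a_j,w_j)\,v_j .
\end{equation}
When all embeddings lie in a fixed ball, the functions $\nabla\varphi$, $A$ and $B$
\begin{itemize}
\item are bounded by $C$ and are $C$-Lipschitz in their embedding arguments;
\item change by at most $C\norm{w-w'}_\pi$ when $\mu_w$ is replaced by $\mu_{w'}$;
\item are continuous, and converge uniformly when $d\to\infty$ and $\mu$ converges weakly.
\end{itemize}
In particular,
\begin{equation}\label{eq:smooth}
|\ip v{H(w)v}_*|\le C\norm v_\pi^2,\qquad
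|\ip v{(H(w')-H(w))v}_*|\le C\norm{w'-w}_\infty\norm v_\pi^2 .
\end{equation}
\end{lemma}

\begin{proof}
The parameters enter $\cF(\mu_w)$ only through integrals against $\mu_w$. Differentiating one such integral in $w_i$ gives $\pi_i$ times the derivative of its integrand at $(a_i,w_i)$. The integral in $Z_\mu$ and the integral over slot $0$ give $\varphi^{\rm out}$, and the slots $l\ge1$ give $\varphi^{\rm in}$. Differentiating $\pi_i\nabla\varphi_{\mu_w}(a_i,w_i)$ in its argument gives the first sum in \eqref{eq:hess}. Differentiating it through $\mu_w$ gives the second sum and defines $B$, which we may symmetrize.

All these functions are built by finitely many sums, products and integrations against $\mu$ from $k_d$, from smooth functions of the embeddings, and from $1/Z_\mu$. On a fixed ball, $Z_\mu$ is bounded below. Each of these operations preserves the three listed properties, using $\sum_i\pi_i|w_i-w_i'|\le\norm{w-w'}_\pi$ for the second.
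\end{proof}

For a continuous $W$, let $\nu_W$ be the law of $(a,W(a))$ under $a\sim\nu$, and let $\mu=p\,\nu_W+(1-p)\,\nu\otimes\delta_0$. Then $\Psi(W)=\cF(\mu)$, and the same differentiation gives
\begin{equation}\label{eq:psi}
\Psi'(W)[V]=p\int\ip{\nabla\varphi_\mu}V\,d\nu,\qquad
\Psi''(W)[V,V]=p\int V^\top A_\mu V\,d\nu+p^2\iint V^\top B_\mu V\,d\nu\,d\nu,
\end{equation}
where $\nabla\varphi_\mu$, $A_\mu$ and $B_\mu$ are evaluated along the graph of $W$.

\subsection{The iterates stay bounded}

With probability tending to one,
\begin{equation}\label{eq:noise}
\norm{\xi(t)}_\infty\le\sqrt s=\mathrm{negl}\qquad\text{for all }t\le3T.
\end{equation}

\begin{lemma}[Boundedness and descent]\label{lem:bounded}
There is a set $\cB=\{(u,e):|u|\le R_u,\ |e|\le R_e\}$, with radii independent of $m$ and $d$, such that the following holds under \eqref{eq:noise}, for small enough $\eta$ and all $t\le3T$.
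\begin{enumerate}
\item[(i)] Every $w_i(t)$ lies in $\cB$, and so does the minimizer of $\varphi_{\mu_{w(t)}}(a,\cdot)$ for every $a$.
\item[(ii)] $F_d(w(t+1))\le F_d(w(t))-\frac\eta2\Gamma_t+\mathrm{negl}$.
\item[(iii)] For every $\kappa>\tau$, $\max_{i\notin J_\kappa}|w_i(t)|\to0$ uniformly in $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
We argue by induction, with radii chosen below. Suppose that up to time $t$ all embeddings lie in $\cB$ and $F_d\le1$. Then $|g_i|\le C$, so a word outside $J_\kappa$ has moved by at most $CTd^{-\kappa}+\mathrm{negl}$. This gives (iii) up to time $t$. We also have $\norm{w(t)}_\pi\le R_0:=\sqrt{2(1+c_0)/\lambda}$.

Write $\varphi=\varphi_{\mu_{w(t)}}$, and let $Z_{\min}$ be a lower bound on $Z(h(x))$ over all contexts. Since $ze^z\ge-1$ and $\int|h|\,d\mu_{w(t)}^{\otimes n}\le R_0$,
\begin{equation}\label{eq:radial}
\ip{\nabla_u\varphi}u\ge\lambda|u|^2-KR_0|u|-K/Z_{\min}.
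\end{equation}
We choose the radii so that $\ip{\nabla_u\varphi}u\ge1$ whenever $|u|\ge R_u-1$, and $\ip{\nabla_e\varphi}e\ge1$ whenever $|e|\ge R_e-1$.

\textbf{For $n=1$,} we have $\varphi^{\rm in}(a,0)=0$, and Gibbs' inequality gives $\varphi^{\rm in}\ge-Kc_0$. By convexity, $\ip{\nabla_e\varphi}e\ge\lambda|e|^2-Kc_0$, which determines $R_e$. By Jensen's inequality we can take $Z_{\min}=e^{-R_0R_e}$, and \eqref{eq:radial} determines $R_u$. Neither radius depends on $\tau$.

\textbf{For $n>1$,} fix $\kappa>\tau$ with $M(\kappa)<1$. By (iii) we can take $Z_{\min}=(1-M(\kappa))/2$, and \eqref{eq:radial} determines $R_u$. The bound $|\nabla_e\varphi^{\rm in}|\le2KR_u$ then determines $R_e$.

These inequalities place the minimizers in $\cB$. Take $\eta$ small enough that $\eta|g_i|\le\frac12$ and $\eta|g_i|^2\le1$. If $|u_i(t)|\le R_u-1$, then $|u_i(t+1)|\le R_u$. Otherwise,
\[
|u_i(t+1)|^2\le|u_i(t)|^2-\eta\rho_i+\mathrm{negl}\le R_u^2,
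\]
because $\rho_i\ge1/d$. The same argument applies to $e_i$. Since $\cB$ is convex, \eqref{eq:smooth} and the descent lemma give (ii) when $\eta C\le1$. As $F_d(w(0))\to0$, summing (ii) gives $F_d(w(t+1))\le1$.
\end{proof}

\subsection{Escaping a saddle point with small curvature}

For $w\in\cB^d$, let $-\omega(w)$ be the smallest eigenvalue of $H(w)$. Set $\ell=4\log^2d$ and $\theta=1/(8\ell)$. When $\omega=\omega(w)>0$, let $N(w)=\lceil\ell/(\eta\omega)\rceil$, and let $\delta(w)$ be the largest $\delta\in[0,1]$ such that
\begin{equation}\label{eq:rigid}
|\ip v{(H(w')-H(w))v}_*|\le\theta\,\ip v{(H(w)+2\omega)v}_*
\quad\text{for all $v$ and all }\norm{w'-w}_\infty\le\delta .
\end{equation}
This condition allows the Hessian to change by much more than $\omega$ in directions of large curvature. By \eqref{eq:smooth}, we can take $\eta$ small enough that $\eta H(w')$ has operator norm at most $1$ whenever $\norm{w'-w}_\infty\le1$.

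\begin{lemma}[Escape]\label{lem:escape}
Start \eqref{eq:gd} from $w\in\cB^d$ with $\omega(w)>0$. The probability that the next $N(w)+1$ iterates all stay within distance $\delta(w)$ of $w$ in $\norm\cdot_\infty$ is at most $4d^{3/2}s$.
\end{lemma}

\begin{proof}
Let $\tilde H=H(w)+\omega\succeq0$, and let $v$ satisfy $\tilde Hv=0$ and $\norm v_*=1$. Consider two runs with the same perturbations, except that the first perturbations differ by $xv$ for some real $x\ne0$. Suppose that both runs stay in the ball. Their difference satisfies $\zeta_0=xv$ and $\zeta_{j+1}=(1-\eta H_j)\zeta_j$ for $j<N$, where $H_j$ is an average of Hessians in the ball. By \eqref{eq:rigid},
\[
H_j=\tilde H-\omega+D_j,\qquad -\theta(\tilde H+\omega)\preceq D_j\preceq\theta(\tilde H+\omega).
\]

\textbf{The difference has little weight on directions of large curvature.}
Let $b=1+\eta\omega(1+\theta)$. Then $0\preceq1-\eta H_j\preceq b-\eta(1-\theta)\tilde H$, and so
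\[
(1-\eta H_j)^2\preceq b\,(1-\eta H_j)\preceq b^2-b\,\eta(1-\theta)\tilde H .
\]
Set $z_j=\zeta_j/(xb^j)$. Since $b/(1-\theta)\le3$, we get $\norm{z_{j+1}}_*^2\le\norm{z_j}_*^2-\frac\eta3\ip{z_j}{\tilde Hz_j}_*$. Therefore $\norm{z_j}_*\le1$. Using also $N\eta\omega\le\ell+1$,
\[
\eta\sum_{j<N}\ip{z_j}{(\tilde H+\omega)z_j}_*\le3+N\eta\omega\le\ell+4 .
\]

\textbf{The unstable component grows.}
Let $y_j=\ip v{z_j}_*$, so that $y_0=1$ and $b\,y_{j+1}=(1+\eta\omega)y_j-\eta\ip v{D_jz_j}_*$. The bound on $D_j$ gives $|\ip v{D_jz_j}_*|\le\theta\sqrt\omega\,\ip{z_j}{(\tilde H+\omega)z_j}_*^{1/2}$. Summing the increments and applying Cauchy--Schwarz,
\[
|y_N-1|\le\theta N\eta\omega+\theta\sqrt{N\eta\omega}\,\sqrt{\ell+4}\le2\theta(\ell+4)\le\tfrac12 .
\]
Hence $\norm{\zeta_N}_*\ge\frac12|x|b^N\ge\frac12|x|e^{\ell/2}=\frac12|x|s^{-2}$. Both runs stay in the ball, so $\norm{\zeta_N}_*\le2\sqrt d$. It follows that $|x|\le4\sqrt d\,s^2$.

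\textbf{Anti-concentration.}
Write the first perturbation as $Xv$ plus a part orthogonal to $v$ in the Euclidean sense, and condition on all randomness except $X$. The values of $X$ for which the run stays in the ball form a set of diameter at most $4\sqrt d\,s^2$. The variable $X$ is Gaussian with standard deviation $s/|v|$, and $|v|\le d$ because $\pi_i\ge d^{-2}$. The claim follows.
\end{proof}

Call a trajectory \emph{regular} if it satisfies \eqref{eq:noise} and if, for every $t\le3T$ with $\omega(w(t))>0$, it leaves the ball of radius $\delta(w(t))$ around $w(t)$ within $N(w(t))+1$ steps. By Lemmas~\ref{lem:bounded} and~\ref{lem:escape}, the Markov property and a union bound, the trajectory is regular with probability tending to one. The rest of the proof is deterministic.

\subsection{Limit points are second-order stationary}

By Lemma~\ref{lem:bounded}(ii), $\sum_{t<3T}\Gamma_t\le C_1$ for a constant $C_1$. Let $T_0$ be either $\lceil T/2\rceil$ or $T$, and let $t_0$ maximize $\sum_{j<t}\Gamma_j-4C_1t/T$ over $t\in[T_0,3T]$. Then
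\begin{equation}\label{eq:quiet}
t_0\le T_0+T/4,\qquad
\sum_{t_0\le j<t}\Gamma_j\le\frac{4C_1(t-t_0)}T\quad\text{for all }t\in[t_0,3T].
\end{equation}

\begin{proposition}\label{prop:second}
Take a sequence of regular trajectories with $d\to\infty$ along which $\mu_d:=\mu_{w(t_0)}$ converges weakly to some $\mu$. Then $\mu=p\,\nu_W+(1-p)\,\nu\otimes\delta_0$ for a continuous $W:\Omega\to\cB$ with $\Psi'(W)=0$ and $\Psi''(W)\succeq0$.
\end{proposition}

\begin{proof}
\textbf{Step 1: embeddings are determined by types.}
Let $W_d(a)$ and $W(a)$ be the minimizers of $\varphi_{\mu_d}(a,\cdot)$ and $\varphi_\mu(a,\cdot)$. By Lemma~\ref{lem:structure}, Lemma~\ref{lem:bounded}(i) and strong convexity, $W_d\to W$ uniformly, and $W$ is continuous with values in $\cB$. For $\kappa<\tau$, strong convexity and \eqref{eq:quiet} give
\[
\sum_{i\in J_\kappa}\pi_i|w_i(t_0)-W_d(a_i)|^2\le\lambda^{-2}\sum_{i\in J_\kappa}\pi_i|g_i(w(t_0))|^2\le\lambda^{-2}d^\kappa\,\Gamma_{t_0}\to0 .
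\]
Together with \eqref{eq:equi}, this shows that
\begin{equation}\label{eq:restricted}
\sum_{i\in J_\kappa}\pi_i\delta_{(a_i,w_i(t_0))}\to M(\kappa)\,\nu_W\qquad\text{for }\kappa<\tau .
\end{equation}
For $\kappa>\tau$, the words outside $J_\kappa$ tend to zero. Since $M$ is continuous at $\tau$, the measure $\mu$ has the stated form, and $\Psi'(W)=0$ by \eqref{eq:psi}.

\textbf{Step 2: the Hessian on frequent words.}
For $w\in\cB^d$, write the two sums in \eqref{eq:hess} as $A[v]$ and $B[v]$. Let $b_\kappa(w)$ be the smallest $b\ge0$ such that $-B[v]\le b\,A[v]$ for all $v$ supported on $J_\kappa$. As in the Birman--Schwinger principle, $b_\kappa(w)$ is the positive part of the top eigenvalue of the kernel $-A^{-1/2}BA^{-1/2}$ with respect to the measure $\sum_{i\in J_\kappa}\pi_i\delta_{(a_i,w_i)}$. Let $b_*$ be the same quantity for the kernel $-A_\mu^{-1/2}B_\mu A_\mu^{-1/2}$ and the measure $\nu_W$. By \eqref{eq:psi}, it remains to prove that $pb_*\le1$.

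This quantity is continuous under uniform convergence of continuous kernels and weak convergence of the measures. To see this, approximate the limiting kernel uniformly by a symmetric finite sum $\sum c_{jj'}f_j(\cdot)f_{j'}(\cdot)^\top$ with continuous $f_j$. The eigenvalues change by at most the approximation error. The nonzero eigenvalues of the finite sum are those of the product of $(c_{jj'})$ with the Gram matrix of the $f_j$, and this Gram matrix converges. Hence \eqref{eq:restricted} gives, for $\kappa<\tau$,
\begin{equation}\label{eq:bs}
b_\kappa(w)\to M(\kappa)\,b_*\qquad\text{along any sequence }w\in\cB^d\text{ with }\norm{w-w(t_0)}_\pi\to0 .
\end{equation}

Assume for contradiction that $pb_*>1$, and let $\kappa_*=\inf\{\kappa:M(\kappa)b_*>1\}$. Then $0\le\kappa_*<\tau$. Set $\gamma=(\tau-\kappa_*)/24$. In every case of \eqref{eq:equi},
\[
M(\kappa_*-\gamma)\,b_*<1<M(\kappa_*+\gamma)\,b_* .
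\]
By \eqref{eq:bs}, there are $c,r_0>0$ such that, for large $d$, we have $b_{\kappa_*-\gamma}\le1-c$ and $b_{\kappa_*+\gamma}\ge1+c$ on the convex set $\mathcal U=\{w\in\cB^d:\norm{w-w(t_0)}_\pi\le r_0\}$. We deduce that on $\mathcal U$,
\begin{align}
\omega(w)&\ge c\,d^{-\kappa_*-\gamma},\label{eq:unstable}\\
\ip v{H(w)v}_*&\ge c\norm v_\pi^2-C\,d^{-\kappa_*+\gamma}\norm v_*^2\quad\text{for all }v.\label{eq:coercive}
\end{align}
For \eqref{eq:unstable}, some nonzero $v$ supported on $J_{\kappa_*+\gamma}$ has $A[v]+B[v]\le-c\lambda\norm v_\pi^2$, and any such $v$ satisfies $\norm v_\pi^2\ge d^{-\kappa_*-\gamma}\norm v_*^2$.

For \eqref{eq:coercive}, let $v'$ be the restriction of $v$ to $J_{\kappa_*-\gamma}$ and let $v''=v-v'$. The bound on $b_{\kappa_*-\gamma}$ and \eqref{eq:smooth} give
\[
\ip v{H(w)v}_*\ge c\lambda\norm{v'}_\pi^2-2C\norm{v'}_\pi\norm{v''}_\pi-C\norm{v''}_\pi^2 .
\]
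We conclude with Young's inequality and $\norm{v''}_\pi^2\le d^{-\kappa_*+\gamma}\norm v_*^2$.

\textbf{Step 3: the words barely move on average.}
Let $\Delta=\lceil d^{\kappa_*+7\gamma}\rceil$, so that $\Delta/T=O(d^{-17\gamma})$. For $t\in[t_0,t_0+2\Delta]$, let $v=w(t)-w(t_0)$. By \eqref{eq:quiet} and Cauchy--Schwarz, $\norm v_*\le C\Delta/\sqrt T$. If $w(t)\in\mathcal U$, then Lemma~\ref{lem:bounded}(ii), Taylor's formula and \eqref{eq:coercive} give
\[
\mathrm{negl}\ \ge\ F_d(w(t))-F_d(w(t_0))\ \ge\ -\sqrt{\Gamma_{t_0}}\,\norm v_*+\frac c2\norm v_\pi^2-C\,d^{-\kappa_*+\gamma}\norm v_*^2 .
\]
Therefore
\begin{equation}\label{eq:pinned}
\norm{w(t)-w(t_0)}_\pi^2\le C\frac\Delta T+C\,d^{-\kappa_*+\gamma}\frac{\Delta^2}T\le C\,d^{-9\gamma}.
\end{equation}
By \eqref{eq:quiet}, each step in this window has $\pi$-norm at most $C\sqrt{\Delta/T}=o(1)$. By induction, the iterates stay in $\mathcal U$ and \eqref{eq:pinned} holds throughout the window.

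\textbf{Step 4: no individual word moves.}
The map $x\mapsto x-\eta\rho_i\nabla\varphi_{\mu_d}(a_i,x)$ is $(1-\eta\lambda\rho_i)$-Lipschitz on $\cB$ and fixes $W_d(a_i)$. By Lemma~\ref{lem:structure} and \eqref{eq:pinned}, the update of word $i$ differs from this map by at most $C\eta\rho_id^{-4\gamma}$. Hence, for $j\le2\Delta$,
\[
|w_i(t_0+j)-W_d(a_i)|\le Ce^{-\eta\lambda\rho_ij}+Cd^{-4\gamma}.
\]
Let $t_1=t_0+\Delta$ and $N=N(w(t_1))$. By \eqref{eq:unstable}, $N+1\le d^{\kappa_*+2\gamma}\le\Delta$. Consider $t\in[t_1,t_1+N+1]$. If $\rho_i\ge d^{-\kappa_*-6\gamma}$, then $\rho_i\Delta\ge d^\gamma$, and the last display gives $|w_i(t)-w_i(t_1)|\le Cd^{-4\gamma}$. Otherwise, word $i$ moves by at most $C\rho_i(N+1)\le Cd^{-4\gamma}$. Thus
\begin{equation}\label{eq:stuck}
\norm{w(t)-w(t_1)}_\infty\le Cd^{-4\gamma}\qquad\text{for all }t\in[t_1,t_1+N+1].
\end{equation}

\textbf{Step 5: contradiction.}
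Write $H$ and $\omega$ for their values at $w(t_1)$. By \eqref{eq:unstable}, \eqref{eq:coercive} and $H+2\omega\succeq\omega$,
\[
c\norm v_\pi^2\le\ip v{Hv}_*+Cd^{2\gamma}\omega\norm v_*^2\le Cd^{2\gamma}\ip v{(H+2\omega)v}_* .
\]
With \eqref{eq:smooth}, this shows that \eqref{eq:rigid} holds for $\delta=c\,\theta\,d^{-2\gamma}$. So $\delta(w(t_1))\ge d^{-3\gamma}$ for large $d$, and \eqref{eq:stuck} contradicts regularity.
\end{proof}

\subsection{Second-order stationary points are global minima}

Differentiating Definition~\ref{def:erased} gives $f_p'(z)[z']=\ip G{z'}:=\iint Gz'\,d\nu\,d\nu$, where
\begin{equation}\label{eq:G}
G(a,a')=\frac{p^2}n\sum_{l=1}^n\E_l\bigg[\frac{\bar k(a_1,\dots,a_n)\,e^{S(a)}}{1-p+p\int e^S\,d\nu}-k(a,a_1,\dots,a_n)\bigg].
\end{equation}
Here $\bar k=\int k\,d\nu(a_0)$. The expectation $\E_l$ fixes $a_l=a'$ and $\chi_l=1$, and draws the other context types from $\nu$ and the other $\chi$'s from Bernoulli$(p)$, all independently. We also view $G$ as an operator on $L^2(\nu)$, and write $\norm\cdot$ for $L^2(\nu)$ norms.

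\begin{lemma}\label{lem:global}
Let $m>m_0$, where $m_0=K^2e^{4R_uR_e}/\lambda^2$, or $m_0=|\Omega|$ if $\Omega$ is finite. If $W:\Omega\to\cB$ is continuous with $\Psi'(W)=0$ and $\Psi''(W)\succeq0$, then $\Psi(W)=\Phi_\lambda(p)$.
\end{lemma}

\begin{proof}
For $p=0$ both sides vanish, so let $p>0$ and let $G$ be the gradient at $z_W$. Stationarity says that each coordinate $j\in[m]$ satisfies
\[
GE_j=-\lambda p\,U_j,\qquad G^*U_j=-\lambda p\,E_j .
\]
The solutions of this system form a space whose dimension is the multiplicity of the singular value $\lambda p$ of $G$. This multiplicity is at most $|\Omega|$ if $\Omega$ is finite. It is always at most $\norm G_{\rm HS}^2/(\lambda p)^2$, and $|G|\le p^2Ke^{2R_uR_e}$. The $m$ pairs $(U_j,E_j)$ are therefore linearly dependent, so some unit vector $o\in\R^m$ is orthogonal to $U(a)$ and $E(a)$ for all $a$.

For continuous scalar functions $\psi_1,\psi_2$, let $V=(\psi_1o,\psi_2o)$. Then $z_{W+\epsilon V}=z_W+\epsilon^2\psi_1\otimes\psi_2$, and so
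\begin{equation}\label{eq:spare}
\Psi''(W)[V,V]=2\ip{\psi_1}{G\psi_2}+\lambda p\big(\norm{\psi_1}^2+\norm{\psi_2}^2\big).
\end{equation}
Since this is nonnegative, $\norm G_{\rm op}\le\lambda p$. Any $W'$ of any width therefore satisfies $\ip G{z_{W'}}\ge-\frac{\lambda p}2\norm{W'}^2$, and stationarity gives equality for $W'=W$. By convexity of $f_p$,
\[
\Psi(W')\ge f_p(z_W)+\ip G{z_{W'}-z_W}+\frac{\lambda p}2\norm{W'}^2\ge f_p(z_W)-\ip G{z_W}=\Psi(W).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take any sequence of regular trajectories. Since $\Omega\times\cB$ is compact, every subsequence has a further subsequence along which $\mu_{w(t_0)}$ converges. Along it, Proposition~\ref{prop:second} and Lemma~\ref{lem:global} give $F_d(w(t_0))\to\Psi(W)=\Phi_\lambda(p)$. So the whole sequence converges to $\Phi_\lambda(p)$.

By \eqref{eq:quiet}, the two choices of $T_0$ give one time $t_0\le T$ and one time $t_0\ge T$. By Lemma~\ref{lem:bounded}(ii), $F_d(w(T))$ lies between the values at these two times, up to a negligible error. Hence $F_d(w(T))\to\Phi_\lambda(p)$ uniformly over regular trajectories, and these have probability tending to one.
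\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shape}]
The point $W=0$ is stationary with $\Psi(0)=0$, and \eqref{eq:G} gives $G=p^2(1-k_1)$ there. If $p\sigma_1\le\lambda$, then $\norm G_{\rm op}\le\lambda p$, and the last display in the proof of Lemma~\ref{lem:global} shows that $0$ is a global minimizer. Otherwise \eqref{eq:spare} is negative for some $\psi_1,\psi_2$, so $\Phi_\lambda(p)<0$.

For $n=1$, take $z=\log k$. The marginals of $Q$ equal $\nu$, so $\bar k=1$ and the denominator in \eqref{eq:G} is $1$. Thus $G=0$, and $\min f_p=f_p(\log k)=-p^2\cI$. By the Stone--Weierstrass theorem, $\log k$ is a uniform limit of functions $z_W$. Hence $\Phi_\lambda(p)\downarrow\min f_p$ as $\lambda\downarrow0$.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The claim is trivial if $p=1$. Otherwise, fix $\kappa>\tau$ with $M(\kappa)<1$, call the words outside $J_\kappa$ \emph{rare}, and work under \eqref{eq:noise}.

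\textbf{Rare words do not move.}
As long as $\Lambda|w_i|\le1$ for all rare words, every context has $Z\ge c$. A word $i$ appears in any given position with probability at most $K\pi_i$. For a rare word, this gives $|\nabla_{u_i}L_d|\le C\pi_i\Lambda$ and $|\nabla_{e_i}L_d|\le2nK\pi_i\Lambda^2$. By induction, for all $t\le d^\tau$,
\[
\max_{i\text{ rare}}|w_i(t)|\le\max_i|w_i(0)|+C\Lambda^3d^{\tau-\kappa}+\mathrm{negl}=o(\Lambda^{-2}).
\]
Setting all rare embeddings to zero therefore changes every logit, and hence the loss, by $o(1)$.

\textbf{Information bound.}
Let $(\tilde y,\tilde x)$ be $(y,x)$ with each rare word replaced by a blank symbol, and let $\pi(\text{blank})$ be the total frequency of the rare words. Once the rare embeddings are zero, $q(y\mid x)/\pi_y=\tilde q(\tilde y\mid\tilde x)/\pi(\tilde y)$ for some conditional distribution $\tilde q$. By Gibbs' inequality,
\[
-L_d\le\E\Big[\log\frac{P_d(\tilde y\mid\tilde x)}{\pi(\tilde y)}\Big]+o(1).
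\]
The density of $(\tilde y,\tilde x)$ with respect to $\pi^{\otimes(n+1)}$ is $k_d$ averaged over the rare words in the blank positions. By \eqref{eq:equi}, it converges uniformly to $k$ integrated against $\nu$ in those positions. In the limit, each position is thus kept independently with probability $M(\kappa)$. A blank target contributes $0$, and a kept target with kept context positions $S$ contributes $\cI_S$. The right-hand side therefore tends to $M(\kappa)\,\cI(M(\kappa))$. Letting $\kappa\downarrow\tau$ and using $L_d^*\to-\cI$ gives the bound. Finally, $\cI(p)\le\cI$ for every $n$, and $\cI(p)=p\,\cI$ for $n=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Fix $\kappa>\tau$ and $\gamma>0$ with $1/\gamma$ an integer. Split the input words into bands $d^{b}\le i<d^{b+\gamma}$ for $b\in\{0,\gamma,\dots,1-\gamma\}$. Consider a word $i$ in a band with $\kappa-b<1$. The outputs $j>d^{\kappa-b}$ have total frequency at least $c$. As long as their logits $z_{ji}$ lie in $[-1,1]$, the corresponding gradients are at most $C\pi_i\pi_j\le Cd^{-\kappa}$. These logits therefore remain $o(1)$ for $d^\tau$ steps.

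By the information bound above, the loss conditional on the input $i$ is at least
\[
-\min\{1,\kappa-b\}\int k(a,a_i)\log k(a,a_i)\,d\nu(a)-o(1),
\]
uniformly over the band. When $\kappa-b\ge1$, this holds directly by Gibbs' inequality. By \eqref{eq:equi}, the weighted types in each band converge to $\gamma\nu$. Summing over the bands and letting $\gamma\to0$ and $\kappa\downarrow\tau$ gives
\[
r_d\ge1-\int_0^1\min\{1,\tau-b\}\,db-o(1)=\frac{(2-\tau)^2}2-o(1).\qedhere
\]
\end{proof}

\section{Proofs for sign descent}\label{app:sign}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
Let $R=T^{1/3}$. Constants may depend on $m$ but not on $T$. With probability tending to one, $\max_i|e_i(0)|\le1/R$.

\textbf{The first step.}
Since $u=0$, the gradient in $e$ is zero and the input embeddings do not move. Let $\bar k_d(a')=\sum_j\pi_jk_d(a_j,a')$, which tends to $1$. After the first step, $u_j=R\,b_{a_j}$, where
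\[
b_a=\sign\Big(\sum_{a'\in\Omega}\big(k_d(a,a')-\bar k_d(a')\big)X_{a'}\Big)\in\{\pm1\}^m,\qquad
X_{a'}=\sum_{i:\,a_i=a'}\pi_ie_i(0).
\]
The vectors $X_{a'}$ are independent isotropic Gaussians, with variances proportional to $\sum_{i\le d,\,a_i=a'}i^{-2\alpha}$. The ratios of these variances have positive limits. For $\alpha>1/2$ this is because the series converge, and for $\alpha\le1/2$ it follows by summation by parts.

The columns of the $|\Omega|\times m$ matrix with rows $b_a$ are therefore i.i.d., and their law converges to that of $(\sign\ip{\psi_a}X)_{a\in\Omega}$. Here $X$ is a standard Gaussian vector, and $\psi_a$ is $k(a,\cdot)-1$ with its coordinates rescaled by positive factors that do not depend on $a$. The vectors $\psi_a$ are pairwise linearly independent, so the functions $\sign\ip{\psi_a}\cdot$ jump across distinct hyperplanes. These functions are thus linearly independent, and the support of the limit law spans $\R^\Omega$.

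For $m$ large enough and all large $d$, the matrix has full row rank with probability at least $1-\delta/2$. There are finitely many sign matrices of this size. On this event there are therefore vectors $e_i^*$ with
\[
\ip{R\,b_a}{e_i^*}=\log k(a,a_i)\ \text{ for all }a\in\Omega,\qquad |e_i^*|\le C/R .
\]
These logits give exactly the true conditional distribution.

\textbf{The remaining steps.}
Let $(u^t,e^t)$ be the iterate after $t\le T$ small steps, and let $L^t$ be its loss. Each coordinate has moved by at most $t/T$ since the first step. Hence $|u_j^t-R\,b_{a_j}|\le C$ and $|e_i^t|\le C$. It follows that $L_d(u^t,e^*)\le L_d^*+C_2/R$ for a constant $C_2$. Moreover, each entry of $e^t-e^*$ is at most $(t+D)/T$ in absolute value, where $D=CT^{2/3}\ge1$.

Set $\Delta_t=L^t-L_d^*-C_2/R$. The loss is convex in $e$ for fixed $u$, so
\[
\Delta_t\le\norm{\nabla L_d(u^t,e^t)}_1\,(t+D)/T .
\]
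Along one step, parameterized by $[0,1]$, each logit has first derivative at most $CR/T$ and second derivative at most $C/T^2$ in absolute value. The second derivative of the loss is then at most $CR^2/T^2$. Therefore
\[
\Delta_{t+1}\le\Delta_t-\frac{\norm{\nabla L_d(u^t,e^t)}_1}T+CT^{-4/3}\le\Big(1-\frac1{t+D}\Big)\Delta_t+CT^{-4/3}.
\]
Multiplying by $t+D$ and summing over $t<T$ gives $(T+D-1)\Delta_T\le(D-1)\Delta_0+CT^{2/3}$. The logits after the first step are bounded by $C$, so $\Delta_0\le C$. Hence $\Delta_T\le CT^{-1/3}$, and the result follows since $L_d(0)-L_d^*\to\cI>0$.
\end{proof}

\end{document}
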